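\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\pa}{\partial}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}

\begin{document}

\title[Classical solutions without hidden convexity]{On classical solutions without hidden convexity for Hamilton--Jacobi--Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In every dimension $d\ge5$ we construct a smooth Hamiltonian, strongly convex in the momentum and with bounded Hessian, with two properties. Its Hamilton--Jacobi--Bellman equation has a global classical solution for every convex $C^2$ final datum with bounded Hessian, and no time-independent canonical transformation, linear or not, makes it concave-convex. Time-dependent transformations can do so only with constants that diverge with the horizon. The obstruction is dynamical: a Hamiltonian with this solvability property can contain, in a suitable dimension, any smooth orthogonal skew product over a linear rotation. On the other hand, if such a Hamiltonian is $C^3$, its compact invariant sets have zero entropy.
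\end{abstract}

\maketitle

\section{Introduction}

Given $H:\R^d\times\R^d\to\R$, $G:\R^d\to\R$ and $T>0$, we study the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJ}
\left\{
\begin{array}{ll}
-\pa_t u(t,x)+H(x,\pa_x u)=0, & (t,x)\in(0,T)\times\R^d,\\
u(T,x)=G(x), & x\in\R^d.
\end{array}
\right.
\end{equation}
We call $H$ \emph{admissible} if it is $C^2$, its second derivatives are bounded, and $\pa_{pp}H\ge c\,\Id$ for some $c>0$. With $L(x,v):=\sup_p\{-p\cdot v-H(x,p)\}$, equation \eqref{eq:HJ} governs the value function
\begin{equation}\label{eq:control}
u(t,x)=\inf_{\gamma(t)=x}\int_t^T L(\gamma(s),\dot\gamma(s))\,\dd s+G(\gamma(T)).
\end{equation}
We write $\phi_t$ for the flow of $\dot x=\pa_pH$, $\dot p=-\pa_xH$. Optimal trajectories are projections of orbits of this flow, run backward in time.

The value function usually loses differentiability when $T$ is large. The classical exception is the fully convex case, in which $G$ is convex and $H$ is \emph{concave-convex}, that is, concave in $x$ and convex in $p$ (see \cite{CS,Roc70}). We give a name to the conclusion that holds there.

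\begin{defin}
An admissible $H$ is \emph{globally solvable} if \eqref{eq:HJ} has a solution in $C^{1,1}_{\rm loc}([0,T]\times\R^d)$ for every $T>0$ and every convex $G\in C^2(\R^d)$ with bounded second derivatives.
\end{defin}

Bansil and M\'esz\'aros \cite{BM} observed that the convexity of a problem can be hidden. Set
\begin{equation}\label{eq:alpha}
H_\alpha(x,p):=H(x,p-\alpha x),\qquad G_\alpha(x):=G(x)+\frac\alpha2|x|^2 .
\end{equation}
Then $u$ solves \eqref{eq:HJ} with data $(H,G)$ exactly when $u+\frac\alpha2|x|^2$ solves it with data $(H_\alpha,G_\alpha)$. They obtained global classical solutions by finding conditions under which the transformed data are fully convex, and they carried the idea over to mean field games in \cite{BM2}. They also suggested the nonlinear canonical transformations $(x,p)\mapsto(x,p-\nabla\varphi(x))$ as a way to go further.

This raises the question of how far the method can reach. If all canonical transformations are allowed, is every globally solvable Hamiltonian a concave-convex one in other coordinates? We show that it is not. To rule out all transformations at once we use the dynamics of $\phi_t$, which they preserve up to conjugacy. Our first result produces globally solvable Hamiltonians with prescribed nonlinear dynamics. Below, $\mathfrak{so}(n)$ is the space of skew-symmetric $n\times n$ matrices and $\B^n$ is the closed unit ball of $\R^n$.

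\begin{thm}\label{thm:embed}
Let $m,n\ge1$, $\Omega\in\mathfrak{so}(m)$ and $A\in C^\infty(\R^m;\mathfrak{so}(n))$, and put $d=m+2n$. There exist a globally solvable $H\in C^\infty(\R^{2d})$ and an injective linear map $\iota:\R^{m+n}\to\R^{2d}$ which sends every solution of
\begin{equation}\label{eq:skew}
\dot y=\Omega y,\qquad \dot a=A(y)a,\qquad (y,a)\in\B^m\times\B^n,
\end{equation}
to a solution of Hamilton's equations for $H$. Moreover, for convex $G\in C^2$ with bounded second derivatives, the solution of \eqref{eq:HJ} is $C^2$ and satisfies $\|\pa_{xx}u\|_\infty\le\|D^2G\|_\infty+C$, where $C$ depends only on $H$.
\end{thm}

By contrast, the bounded recurrent orbits of a concave-convex Hamiltonian all solve one linear system with constant coefficients (Lemma \ref{lem:linear}). In particular, they cannot form a family of rotations with continuously varying frequency. This leads to our main conclusion, in which the dimension $N$ of the convex problem is arbitrary.

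\begin{cor}\label{cor:main}
For every $d\ge5$ there exist a globally solvable $H\in C^\infty(\R^{2d})$, a compact invariant set $\Lambda$ of its flow, and $c>0$ such that the following hold for every $N\ge1$.
\begin{enumerate}
\item Let $K\in C^2(\R^N\times\R^N)$ be concave-convex and let $\Sigma$ be a compact invariant set of its Hamiltonian system. Then no continuous surjection $\Sigma\to\Lambda$ maps each orbit onto an orbit. In particular, no homeomorphism of $\R^{2d}$, canonical or not, carries the orbits of $H$ onto those of a concave-convex $C^2$ Hamiltonian.
\item Let $T\ge2$ and $M\ge1$. For $t\in[0,T]$, let $K(t,\cdot)\in C^1(\R^N\times\R^N)$ be concave-convex, with $\nabla_zK(t,z)$ continuous in $(t,z)$ and $M$-Lipschitz in $z$. Let $\Phi_t:\Lambda\to\R^{2N}$ satisfy
\[
M^{-1}|z-z'|\le|\Phi_t(z)-\Phi_t(z')|\le M|z-z'| .
\]
If $t\mapsto\Phi_t(\phi_t(z))$ solves Hamilton's equations for $K$ for every $z\in\Lambda$, then
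\[
M\ge c\,(\log T)^{1/(4N+1)} .
\]
\end{enumerate}
\end{cor}

Part (2) has to be quantitative, because $\Phi_t=\phi_{-t}$ turns any Hamiltonian into $K=0$. Our last result limits what can replace \eqref{eq:skew} in Theorem \ref{thm:embed}.

\begin{thm}\label{thm:entropy}
If $H\in C^3(\R^{2d})$ is globally solvable, then its flow has zero topological entropy on every compact invariant set.
\end{thm}

\begin{rmk}
It matters that solvability is required for all convex final data. Let $b$ be any smooth compactly supported vector field, and let $\chi$ be a cutoff equal to $1$ near $0$. For large $C$ the Hamiltonian $C|p|^2+\chi(p)\,b(x)\cdot p$ is admissible, has the classical solution $u=0$ for $G=0$, and carries the flow of $b$ on $\{p=0\}$. This is a version of Ma\~n\'e's construction \cite{Mane}. By Theorem \ref{thm:entropy}, if the flow of $b$ has positive entropy, then no globally solvable $C^3$ Hamiltonian contains it, in any dimension.
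\end{rmk}

\begin{rmk}
Let $J$ be the rotation of $\R^2$ by $\pi/2$. Take $\Omega=0$, $n=2m$ and $A(y)=\mathrm{diag}(y_1J,\dots,y_mJ)$, and fix $a$ with all planar components of length $m^{-1/2}$. Any two orbits starting at $(y,a)$, with distinct $y\in\frac\pi T\mathbb Z^m\cap\B^m$, move at least $2m^{-1/2}$ apart by time $T$. So for globally solvable $C^3$ Hamiltonians, the number of orbits in a compact invariant set that can be told apart by time $T$, at a fixed resolution, can be as large as $cT^{d/5}$ and is always $e^{o(T)}$. For the recurrent orbits of a concave-convex Hamiltonian it is bounded.

With $m=4$ and $n=2$, the system \eqref{eq:skew} can be chosen to contain any flow $\dot\vartheta=\omega$, $\dot\psi=h(\vartheta)$ on $\mathbb T^2\times\mathbb T$ with $h$ smooth. These include the suspension of Furstenberg's skew product \cite{Fur}, which is minimal but not uniquely ergodic.
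\end{rmk}

We close the introduction with some comments on related work and on the scope of the results.
\begin{itemize}
\item Up to the transformation \eqref{eq:alpha}, global solvability is the absence of conjugate points (Proposition \ref{prop:criterion}). This step is an adaptation of classical estimates for Jacobi fields, for which see \cite{Green,CI}. The main work is to construct a Hamiltonian which contains \eqref{eq:skew} and has no conjugate points on any orbit.
\item The Riemannian counterpart of our question compares the absence of conjugate points with nonpositive curvature. Gulliver \cite{Gul} separated the two conditions for metrics, and the recent preprint \cite{OAI} separates them for closed three-manifolds. We do not use these constructions.
\item For Tonelli Hamiltonians of class $C^3$ without conjugate points on $T^*\mathbb T^d$, zero entropy was proved in \cite{AABZ} by showing that all Lyapunov exponents vanish. On $\R^d$ they need not vanish, as $H=|p|^2-|x|^2$ shows. We count orbits by their endpoints instead, in the spirit of Freire and Ma\~n\'e \cite{FM}.
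\item We do not know whether Corollary \ref{cor:main} holds for some $d\le4$, or whether the number of distinguishable orbits can grow faster than every power of $T$. We make no claim that our examples remain globally solvable when $H$ is perturbed.
\end{itemize}

Section \ref{sec:lag} works with the second variation of the action and proves Theorem \ref{thm:embed}. Section \ref{sec:ham} studies the flow and proves Theorem \ref{thm:entropy} and Corollary \ref{cor:main}.

\section{Global solvability and convexity from the Lagrangian perspective}\label{sec:lag}

For a symmetric matrix $S$ we write $S[v]^2:=v^\top Sv$. Let $H$ be admissible, fix an orbit of $\phi_t$, and evaluate all derivatives of $H$ along it. Put $B_{ij}:=\pa_{p_i}\pa_{x_j}H$. The second variation of $\int_I L(\gamma,-\dot\gamma)\,\dd t$ along the orbit is
\begin{equation}\label{eq:Q}
Q_I(\zeta):=\int_I(\pa_{pp}H)^{-1}[\dot\zeta-B\zeta]^2-\pa_{xx}H[\zeta]^2\,\dd t,\qquad\zeta\in W^{1,2}(I;\R^d).
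\end{equation}
Let $C_0>0$ bound the absolute value of the integrand for $|\zeta|,|\dot\zeta|\le1$, uniformly over all orbits. We consider the condition
\begin{equation}\label{eq:N}
Q_\R(\zeta)\ge0\quad\text{for every orbit and every compactly supported }\zeta\in W^{1,2}(\R;\R^d).\tag{N}
\end{equation}
A \emph{Jacobi field} is a solution of the linearized system $\dot\xi=B\xi+\pa_{pp}H\,\pi$, $\dot\pi=-\pa_{xx}H\,\xi-B^\top\pi$. For such a field, the bilinear form associated with \eqref{eq:Q} satisfies
\begin{equation}\label{eq:green}
Q_{[0,t]}(\xi,\zeta)=\pi(t)\cdot\zeta(t)-\pi(0)\cdot\zeta(0).
\end{equation}

\begin{lem}\label{lem:jacobi}
Assume \eqref{eq:N} and let $(\xi,\pi)$ be a Jacobi field.
\begin{enumerate}
\item[(i)] If $\pi(0)=S\xi(0)$ with $S$ symmetric and $C_0\Id\le S\le C_1\Id$, then $|\pi(t)|\le(C_1+3C_0)|\xi(t)|$ for all $t>0$.
\item[(ii)] If $t\ge2$, then $|(\pi(0),\pi(t))|\le3C_0|(\xi(0),\xi(t))|$.
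\end{enumerate}
\end{lem}

\begin{proof}
Extend $\zeta\in W^{1,2}(0,t)$ affinely to zero over $[-1,0]$ and $[t,t+1]$. Then \eqref{eq:N} gives
\[
\mathcal B(\zeta):=S[\zeta(0)]^2+Q_{[0,t]}(\zeta)+C_0|\zeta(t)|^2\ge0\qquad\text{whenever }S\ge C_0\Id .
\]

(i) By \eqref{eq:green}, $\mathcal B(\xi,\zeta)=\nu\cdot\zeta(t)$ with $\nu:=\pi(t)+C_0\xi(t)$. For $\zeta(s)=(1-t+s)_+\nu$ we have $\mathcal B(\zeta)\le(C_1+2C_0)|\nu|^2$. The Cauchy--Schwarz inequality for $\mathcal B$ yields
\[
|\nu|^4\le\mathcal B(\xi)\mathcal B(\zeta)\le(C_1+2C_0)|\nu|^3|\xi(t)|,
\]
which proves the claim.

(ii) Take $S=C_0\Id$. Now $\mathcal B(\xi,\zeta)=\nu\cdot(\zeta(0),\zeta(t))$ with $\nu=(\nu_0,\nu_1):=(C_0\xi(0)-\pi(0),\,C_0\xi(t)+\pi(t))$. For $\zeta(s)=(1-s)_+\nu_0+(1-t+s)_+\nu_1$ we have $\mathcal B(\zeta)\le2C_0|\nu|^2$. The same argument gives $|\nu|\le2C_0|(\xi(0),\xi(t))|$.
\end{proof}

We will twice use Hadamard's theorem: a $C^1$ map of $\R^k$ to itself whose derivative has a uniformly bounded inverse is a diffeomorphism.

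\begin{prop}\label{prop:criterion}
An admissible $H$ satisfies \eqref{eq:N} if and only if $H_\alpha$ is globally solvable for some $\alpha\in\R$. In that case one can take $\alpha=-C_0$. For this $\alpha$ and convex $G\in C^2$ with bounded second derivatives, the solution with data $(H_\alpha,G)$ is unique, is $C^2$, and satisfies $\|\pa_{xx}u\|_\infty\le\|D^2G\|_\infty+5C_0$.
\end{prop}

\begin{proof}
Let $u$ be a $C^{1,1}_{\rm loc}$ solution with data $(H,G)$, and put $w(t,x):=u(T-t,x)$. Along any $C^1$ curve,
\[
\frac{\dd}{\dd t}w(t,\gamma)=\pa_xw\cdot\dot\gamma-H(\gamma,\pa_xw)\le L(\gamma,-\dot\gamma),
\]
with equality if $\dot\gamma=\pa_pH(\gamma,\pa_xw(t,\gamma))$. The solution of this ODE starting from $x_0$ therefore minimizes the action between its endpoints. Hence $(\gamma,\pa_xw(t,\gamma))$ is the orbit of $(x_0,\nabla G(x_0))$. In particular it exists up to time $T$, and $Q_{[0,T]}\ge0$ on $W^{1,2}_0(0,T)$ along it.

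If $H_\alpha$ is globally solvable, this applies to every $T$ and every $G$ for which $G_\alpha$ is affine. Every point of $\R^{2d}$ has the form $(x_0,\nabla G(x_0))$ for such a $G$, so \eqref{eq:N} holds.

Conversely, assume \eqref{eq:N} and let $C_0\Id\le D^2G\le C_1\Id$. Write $(X_t(x),P_t(x)):=\phi_t(x,\nabla G(x))$. The derivatives of this map in $x$ are Jacobi fields as in Lemma \ref{lem:jacobi}(i). They satisfy $|\dot\xi|\le C|\xi|$, and so $|\xi(t)|\ge e^{-Ct}|\xi(0)|$. By Hadamard's theorem, $X_t$ is a diffeomorphism for all $t\ge0$. The method of characteristics gives a $C^2$ solution with $\pa_xu(T-t,\cdot)=P_t\circ X_t^{-1}$, and $\|\pa_{xx}u\|_\infty\le C_1+3C_0$. Since the characteristics fill $[0,T]\times\R^d$, the first paragraph shows that every $C^{1,1}_{\rm loc}$ solution equals \eqref{eq:control}. It remains to apply \eqref{eq:alpha} with $\alpha=-C_0$.
\end{proof}

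We now construct the Hamiltonian of Theorem \ref{thm:embed}. Only the values of $A$ on $\B^m$ matter, so we assume that $A$ has compact support. We write
\[
x=(y,x_1,x_2),\quad p=(q,p_1,p_2)\quad\text{in }\R^m\times\R^n\times\R^n,\qquad Z:=(x_1,x_2,p_1,p_2).
\]
Choose a smooth convex $\theta:\R\to\R$ with $\theta(s)=0$ for $s\le1$ and $\theta(s)=s-2$ for $s\ge3$. Thus $0\le\theta'\le1$. Define
\[
U(y,x_1):=\theta\big(|y|^2+\theta(|x_1|^2)\big).
\]
This function is nonnegative and convex, has bounded second derivatives, and vanishes on $\B^m\times\B^n$. We also have
\begin{align}
&\pa_{x_1}U=\lambda x_1,\quad\text{where }0\le\lambda(y,x_1)\le2\text{ and }\lambda=0\text{ for }|x_1|\le1,\label{eq:U1}\\
&D^2U=2\,\Id\quad\text{for }|x_1|\ge3.\label{eq:U2}
\end{align}
Let $R$ be the constant of Lemma \ref{lem:exit} below, which depends only on $n$. Fix $\chi\in C_c^\infty(\R^{4n})$ equal to $1$ on a neighborhood of $\{|Z|\le R\}$. For $0<\e\le1$ we set
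\begin{equation}\label{eq:H}
\begin{aligned}
H^\e(x,p)&:=\frac12|p|^2+p_1\cdot x_2-U(y,x_1)+\e\,q\cdot\Omega y+\e\,W(y,Z),\\
W(y,Z)&:=\chi(Z)\big(p_1\cdot A(y)x_1+p_2\cdot A(y)x_2\big).
\end{aligned}
\end{equation}
We always take $\e$ so small that $\frac12\Id\le\pa_{pp}H^\e\le2\,\Id$, which makes $H^\e$ admissible. In the rest of this section, constants $C$ do not depend on $\e$, on the orbit or on the test function.

\begin{rmk}
The following heuristic explains the auxiliary variable $x_2$. Suppose that $x_1\in\R^2$ rotates with frequency $\e y$. Over a time $T$, shifting its phase by $\pi$ through a change of $y$ costs about $\e^{-2}T^{-3}$. Without $x_2$, steering $x_1$ straight across the disc costs about $T^{-1}$. For large $T$ the two ways of going around the disc would then compete, and minimizers would not be unique. The variable $x_2$ acts as a velocity for $x_1$ and lowers the cost of crossing the disc to about $T^{-3}$. For small $\e$ crossing is then the cheaper option at every large time scale.
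\end{rmk}

Let $\mathsf MZ:=(x_2+p_1,\,p_2,\,0,\,-p_1)$. The first lemma says that when $Z$ is large, the orbit soon visits the region where $U$ is strongly convex.

\begin{lem}\label{lem:exit}
There are $R>2$ and $\delta\in(0,1)$, depending only on $n$, with the following property. If $Z\in C^1([0,1];\R^{4n})$ satisfies
\begin{equation}\label{eq:ineq}
|\dot Z-\mathsf MZ|\le2|x_1|+\delta|Z|
\end{equation}
and $|Z(0)|\ge R$, then $|x_1|\ge3$ on a subinterval of $[0,1]$ of length $\delta$.
\end{lem}

\begin{proof}
In this proof the constants depend only on $n$. Gr\"onwall's lemma gives $|Z|+|\dot Z|\le C|Z(0)|$ on $[0,1]$. For a fixed vector $Z$, the first component of $e^{t\mathsf M}Z$ is
\[
x_1+t(x_2+p_1)+\frac{t^2}2p_2-\frac{t^3}6p_1 ,
\]
so its supremum norm on $[0,1]$ defines a norm on $\R^{4n}$. Duhamel's formula therefore gives
\[
|Z(0)|\le C\max_{[0,1]}|x_1|+C\delta|Z(0)|.
\]
For small $\delta$ we get $\max|x_1|\ge2c|Z(0)|$ with $c>0$. By the bound on $\dot Z$, we have $|x_1|\ge c|Z(0)|$ on an interval whose length is bounded below. Decrease $\delta$ to at most this length and take $R>\max\{2,3/c\}$.
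\end{proof}

Since $\pa_ZW(y,0)=0$, we have $|\pa_ZW|\le C|Z|$. Together with \eqref{eq:U1}, this shows that every orbit of $H^\e$ satisfies \eqref{eq:ineq} once $\e$ is small, which we assume from now on. The second lemma treats orbits along which $Z$ stays bounded for a long time.

\begin{lem}\label{lem:decay}
Let $r\ge0$. If an orbit of $H^\e$ satisfies $|Z|\le R$ on $[t_0-r,t_0+r]$, then
\[
|x_2(t_0)|\le\frac C{1+r},\qquad|p_2(t_0)|\le\frac C{(1+r)^2},\qquad|p_1(t_0)|\le\frac C{(1+r)^3}.
\]
\end{lem}

\begin{proof}
We may assume that $r\ge1$ and $t_0=0$. The solution of $\dot O=\e A(y(t))O$, $O(0)=\Id$, is orthogonal. Multiply each of $x_1,x_2,p_1,p_2$ by $O(t)^\top$ and keep the same names. Their lengths do not change, and on $[-r,r]$ Hamilton's equations become
\[
\dot x_1=x_2+p_1,\qquad\dot x_2=p_2,\qquad\dot p_1=\lambda x_1,\qquad\dot p_2=-p_1 .
\]
Put $v:=x_1+p_2$. Then $|v|\le2R$ and
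\[
v'=x_2,\qquad v''=p_2,\qquad v'''=-p_1,\qquad v''''=-\lambda x_1,\qquad x_1=v-v''.
\]
Expanding the right-hand side verifies the identity
\[
\lambda|x_1|^2+|v''|^2+|v'''|^2=\tfrac12\big(|v|^2\big)''''+\big(\tfrac12|v''|^2-2v\cdot v''\big)''.
\]
Let $\kappa(t):=\kappa_0(t/r)^4$, where $\kappa_0\in C_c^\infty((-1,1);[0,1])$ equals $1$ on $[-\frac12,\frac12]$. Then $|\kappa''''|\le Cr^{-4}$ and $|\kappa''|\le Cr^{-2}\sqrt\kappa$. We multiply the identity by $\kappa$ and integrate by parts. Since $|v|,|v''|\le2R$, Young's inequality gives
\[
\int\kappa\big(\lambda|x_1|^2+|v''|^2\big)\le Cr^{-3}+Cr^{-2}\int\sqrt\kappa\,|v''|\le Cr^{-3}+\int\kappa|v''|^2 .
\]
By \eqref{eq:U1}, $|v''''|=\lambda|x_1|\le\lambda|x_1|^2$. Hence $\int_{-r/2}^{r/2}|v''''|\le Cr^{-3}$. It follows that the cubic Taylor polynomial of $v$ at $0$ differs from $v$ by at most $C$ on $[-r/2,r/2]$. This polynomial is thus bounded by $C$ there, and its coefficients satisfy $|v^{(j)}(0)|\le Cr^{-j}$ for $j=1,2,3$.
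\end{proof}

These decay rates allow us to absorb the contribution of $W$ to the second variation by means of Hardy's inequality.

\begin{prop}\label{prop:N}
For $\e$ small enough, $H^\e$ satisfies \eqref{eq:N}.
\end{prop}

\begin{proof}
Fix an orbit and a nonzero compactly supported $\zeta=(\eta,\zeta_1,\zeta_2)\in W^{1,2}(\R;\R^d)$. Define
\[
h:=\dot\zeta-B\zeta,\qquad g:=|h|^2+D^2U[(\eta,\zeta_1)]^2,\qquad E:=\int_\R g .
\]
Since $(\pa_{pp}H^\e)^{-1}\ge\frac12\Id$, we have
\begin{equation}\label{eq:lower}
Q_\R(\zeta)\ge\frac12E-\e\int_\R\big|\pa_{xx}W[\zeta]^2\big| .
\end{equation}
Consider the closed set, whose complement is bounded, and the weight given by
\[
F:=\{t:\ |Z(t)|\ge R\ \text{ or }\ \dist(t,\supp\zeta)\ge2\},\qquad\rho(t):=1+\dist(t,F).
\]
Outside $F$, Lemma \ref{lem:decay} with $r=\rho-1$ gives
\begin{equation}\label{eq:decay}
|x_1|\le R,\qquad|x_2|\le C\rho^{-1},\qquad|p_2|\le C\rho^{-2},\qquad|p_1|\le C\rho^{-3}.
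\end{equation}

\medskip
{\it Step 1.} We show that
\begin{equation}\label{eq:near}
\int_{\{\rho\le2\}}|\zeta|^2\le CE .
\end{equation}
Suppose that $\rho(t)\le2$ and $\zeta(t)\ne0$. Then $|Z(t')|\ge R$ for some $t'$ with $|t'-t|\le1$. By Lemma \ref{lem:exit} and \eqref{eq:U2}, the interval $I:=[t-2,t+2]$ contains an interval $I'$ of length $\delta$ on which $g\ge|(\eta,\zeta_1)|^2$.

From \eqref{eq:H} we see that $|B\zeta-(0,\zeta_2,0)|\le C\e|\zeta|$. So on $I$ the function $\zeta$ differs from the affine function
\[
s\mapsto\big(\eta(t),\ \zeta_1(t)+(s-t)\zeta_2(t),\ \zeta_2(t)\big)
\]
by at most $C\int_I|h|+C\e\max_I|\zeta|$. The $L^2(I')$ norm of the first two components of this affine function controls all its coefficients. Therefore
\[
\max_I|\zeta|\le C\|(\eta,\zeta_1)\|_{L^2(I')}+C\int_I|h|+C\e\max_I|\zeta| .
\]
For small $\e$ we obtain $|\zeta(t)|^2\le C\int_{t-2}^{t+2}g$. Integration in $t$ gives \eqref{eq:near}.

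\medskip
{\it Step 2.} For scalar $f\in W^{1,2}(\R)$ and $k\in\{1,2\}$ we have the Hardy inequality
\begin{equation}\label{eq:hardy}
\int_\R\rho^{-2k}f^2\le C\int_{\{\rho\le2\}}f^2+C\int_{\R\setminus F}\rho^{2-2k}\dot f^2 .
\end{equation}
Indeed, $\{\rho\le2\}$ contains $F$ and all components of $\R\setminus F$ of length at most $2$. On either half of a longer component we use $\rho\in[1,b]$, with $b>2$, as the coordinate. Integration by parts gives
\[
\int_1^b\rho^{-2k}f^2\le f(1)^2+2\int_1^b\rho^{1-2k}|f\dot f|\le f(1)^2+\frac12\int_1^b\rho^{-2k}f^2+2\int_1^b\rho^{2-2k}\dot f^2 ,
\]
and $f(1)^2\le2\int_1^2(f^2+\dot f^2)$. Summing over these halves proves \eqref{eq:hardy}.

\medskip
{\it Step 3.} Write $h=(h_0,h_1,h_2)$. Outside $F$ the orbit lies in the region where $\chi\equiv1$, so
\begin{align*}
\dot\eta&=\e\Omega\eta+h_0,\\
\dot\zeta_2&=\e A\zeta_2+\e\,DA[\eta]x_2+h_2,\\
\dot\zeta_1&=\e A\zeta_1+\zeta_2+\e\,DA[\eta]x_1+h_1 .
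\end{align*}
The skew-symmetric terms $\e\Omega\eta$ and $\e A\zeta_j$ do not affect lengths. By \eqref{eq:decay}, almost everywhere outside $F$,
\[
\Big|\frac{\dd}{\dd t}|\eta|\Big|\le|h|,\qquad\Big|\frac{\dd}{\dd t}|\zeta_2|\Big|\le|h|+C\frac{|\eta|}\rho,\qquad\Big|\frac{\dd}{\dd t}|\zeta_1|\Big|\le|h|+|\zeta_2|+C|\eta| .
\]
We apply \eqref{eq:hardy} to $|\eta|$ with $k=1$, then to $|\zeta_2|$ with $k=1$, and then to $|\zeta_1|$ with $k=2$. Each time we use \eqref{eq:near} and the bounds already obtained. The result is
\begin{equation}\label{eq:weighted}
\int_\R\mathcal N\le CE,\qquad\text{where }\ \mathcal N:=\frac{|\eta|^2}{\rho^2}+\frac{|\zeta_2|^2}{\rho^2}+\frac{|\zeta_1|^2}{\rho^4}.
\end{equation}

\medskip
{\it Step 4.} On $F$ we have $\rho=1$, so $|\pa_{xx}W[\zeta]^2|\le C|\zeta|^2=C\mathcal N$. Outside $F$,
\[
\pa_{xx}W[\zeta]^2=\sum_{j=1}^2p_j\cdot\big(D^2A[\eta,\eta]x_j+2DA[\eta]\zeta_j\big),
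\]
and \eqref{eq:decay} gives
\[
\big|\pa_{xx}W[\zeta]^2\big|\le C\Big(\frac{|\eta|^2}{\rho^3}+\frac{|\eta|}\rho\,\frac{|\zeta_1|}{\rho^2}+\frac{|\eta|}\rho\,\frac{|\zeta_2|}\rho\Big)\le C\mathcal N .
\]
By \eqref{eq:lower} and \eqref{eq:weighted}, $Q_\R(\zeta)\ge(\frac12-C\e)E$, which is nonnegative for small $\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
Fix $\e$ as in Proposition \ref{prop:N}. Since $\nabla U=0$ on $\B^m\times\B^n$, the set
\[
\{p=0,\ x_2=0,\ |y|\le1,\ |x_1|\le1\}
\]
is invariant for $H^\e$, and on it $\dot y=\e\Omega y$ and $\dot x_1=\e A(y)x_1$. Passing to $\tilde H:=\e^{-1}H^\e$ rescales time. This turns these equations into \eqref{eq:skew}, and it preserves \eqref{eq:N} by a change of variable in \eqref{eq:Q}.

Proposition \ref{prop:criterion} provides $\alpha$ such that $H:=\tilde H_\alpha$ is globally solvable, with the stated bound. The map $(x,p)\mapsto(x,p+\alpha x)$ conjugates the flow of $\tilde H$ to that of $H$. So we can take
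\begin{equation}\label{eq:iota}
\iota(y,a):=(x,\alpha x),\qquad\text{where }x=(y,a,0).
\end{equation}
This map is linear and injective, as required.
\end{proof}

\section{Global solvability and convexity from the perspective of Hamiltonian systems}\label{sec:ham}

We first prove the restriction that global solvability places on the flow. We need three facts about a $C^2$ diffeomorphism $f$ of $\R^{2d}$, a compact invariant set $\Lambda$, and an ergodic invariant probability measure $\mu$ on $\Lambda$.

\begin{enumerate}
\item[(a)] The topological entropy of $f|_\Lambda$ is the supremum of the entropies $h_\mu(f)$ of such measures (the variational principle, see \cite{KH}).
\item[(b)] Let $S(T,r)$ be the least number of balls of radius $r$, in the metric $\max_{0\le j<T}|f^jz-f^jz'|$, that cover a set of $\mu$-measure at least $\frac12$. Then $h_\mu(f)=\lim_{r\to0}\limsup_{T\to\infty}\frac1T\log S(T,r)$ (see \cite[Theorem 1.1]{Katok}).
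\item[(c)] Let $\Pi^-$ and $\Pi^+$ be the complementary $Df$-invariant projections onto the sums of the Oseledets spaces with nonpositive and positive exponents, respectively. For every $\sigma>0$ there is a measurable, $\mu$-a.e.\ finite function $C(z)$ such that
\[
\|Df^{i}(f^jz)\Pi^-(f^jz)\|+\|Df^{-i}(f^jz)\Pi^+(f^jz)\|\le C(z)e^{\sigma(i+j)},\qquad i,j\ge0
\]
(the Oseledets--Pesin reduction theorem, see the Supplement in \cite{KH}).
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Condition \eqref{eq:N} holds by Proposition \ref{prop:criterion}. For an integer $T\ge2$, let $\mathcal E_T(z):=(x(0),x(T))$ record the initial and final positions of the orbit of $z$. By Lemma \ref{lem:jacobi}(ii) and Hadamard's theorem, $\mathcal E_T$ is a diffeomorphism of $\R^{2d}$. Integrating the estimate of that lemma along segments in the image gives
\begin{equation}\label{eq:ends}
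|z-z'|+|\phi_T(z)-\phi_T(z')|\le C|\mathcal E_T(z)-\mathcal E_T(z')|,
\end{equation}
with $C$ independent of $T$.

Let $f:=\phi_1$, which is $C^2$. Let $\mu$ be an ergodic measure on a compact invariant set $\Lambda$, and let $\sigma>0$. Choose $\Lambda_0\subset\Lambda$ with $\mu(\Lambda_0)>\frac12$ on which the function in (c) is bounded. For $z\in\Lambda_0$ and $z'\in\R^{2d}$ put
\[
\Delta_j:=f^jz'-f^jz,\qquad\Delta:=\max_{0\le j\le T}|\Delta_j| .
\]
If $\Delta\le1$, then $\Delta_{j+1}=Df(f^jz)\Delta_j+r_j$ with $|r_j|\le C\Delta^2$. Omitting the base points, which lie on the orbit of $z$, we have
\begin{align*}
\Pi^-\Delta_j&=Df^j\,\Pi^-\Delta_0+\sum_{i=0}^{j-1}Df^{j-i-1}\,\Pi^-r_i,\\
\Pi^+\Delta_j&=Df^{j-T}\,\Pi^+\Delta_T-\sum_{i=j}^{T-1}Df^{j-i-1}\,\Pi^+r_i .
\end{align*}
Put $s:=e^{-3\sigma T}$. By (c), for all large $T$ and uniformly in $z\in\Lambda_0$,
\begin{equation}\label{eq:boot}
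\Delta\le1\quad\Longrightarrow\quad\Delta\le s^{-1}\big(|\Delta_0|+|\Delta_T|+\Delta^2\big).
\end{equation}

Consider the set of $z'$ with $|\mathcal E_T(z')-\mathcal E_T(z)|\le e^{-7\sigma T}$. It is connected, because $\mathcal E_T$ is a diffeomorphism. On it, \eqref{eq:ends} gives $|\Delta_0|+|\Delta_T|<s^2/4$ for large $T$, so \eqref{eq:boot} excludes the value $\Delta=s/2$. Since $\Delta$ is continuous in $z'$ and vanishes at $z'=z$, we conclude that $\Delta<s/2$ on the whole set.

The sets $\mathcal E_T(\Lambda_0)\subset\R^{2d}$ are bounded uniformly in $T$. Each can be covered by $Ce^{14d\sigma T}$ balls of radius $e^{-7\sigma T}$ centered at its own points. Hence $S(T,r)\le Ce^{14d\sigma T}$ for each $r>0$ and all large $T$. By (b), $h_\mu(f)\le14d\sigma$. We let $\sigma\to0$ and apply (a).
\end{proof}

Concave-convex Hamiltonians obey a much stronger restriction. It comes from the monotonicity of $(x-x')\cdot(p-p')$ along pairs of orbits, which is due to Rockafellar \cite{Roc70,Roc73}. Related results on almost periodic extremals of convex Lagrangians are in \cite{Blot}. A point is \emph{recurrent} if it belongs to its own $\omega$-limit set.

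\begin{lem}\label{lem:linear}
Let $K\in C^2(\R^N\times\R^N)$ be concave-convex. Let $\Sigma\ne\emptyset$ be a compact invariant set of its flow $\psi_t$, and let $\mathcal R$ be the closure of the set of recurrent points in $\Sigma$. Then there are a point $\bar z$ and a matrix $\mathsf B$ such that $\psi_t(z)=\bar z+e^{t\mathsf B}(z-\bar z)$ for $z\in\mathcal R$. Moreover, for some $C>0$,
\begin{equation}\label{eq:equi}
|\psi_t(z)-\psi_t(z')|\le C|z-z'|,\qquad z,z'\in\mathcal R,\ t\in\R .
\end{equation}
\end{lem}

\begin{proof}
Let $(x(t),p(t))$ be an orbit in $\Sigma$ and fix $(x',p')$. Convexity in $p$ and concavity in $x$ give
\begin{equation}\label{eq:support}
\begin{aligned}
\pa_pK(x,p)\cdot(p-p')&\ge K(x,p)-K(x,p'),\\
-\pa_xK(x,p)\cdot(x-x')&\ge K(x',p)-K(x,p).
\end{aligned}
\end{equation}
Their sum is
\[
\frac{\dd}{\dd t}\big[(x-x')\cdot(p-p')\big]\ge K(x',p)-K(x,p').
\]
We average over $[0,T]$, use Jensen's inequality, and let $T\to\infty$. Any limit point $\bar z=(\bar x,\bar p)$ of the time averages of the orbit satisfies $K(x',\bar p)\le K(\bar x,p')$ for all $(x',p')$. After a translation and the addition of a constant, we may assume that $\bar z=0$ and
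\[
K(x',0)\le K(0,0)=0\le K(0,p')\qquad\text{for all }(x',p').
\]

Now $\frac{\dd}{\dd t}(x\cdot p)\ge K(0,p)-K(x,0)\ge0$ along every orbit. Along a recurrent orbit the monotone function $x\cdot p$ must be constant. So at a recurrent point $(x,p)$ we have
\[
x\in\mathcal X:=\{K(\cdot,0)=0\},\qquad p\in\mathcal P:=\{K(0,\cdot)=0\},
\]
and equality holds in \eqref{eq:support} with $(x',p')=0$. The first equality says that the supporting hyperplane of $K(x,\cdot)$ at $p$ also touches at $0$, and the second says the same for $K(\cdot,p)$. Hence
\[
\pa_pK(x,p)=\pa_pK(x,0),\qquad\pa_xK(x,p)=\pa_xK(0,p).
\]

The set $\mathcal X$ is convex, since it is the set of maximizers of a concave function. For $v\in\R^N$, the function $\pa_pK(x,0)\cdot v=\lim_{s\downarrow0}K(x,sv)/s$ is concave on $\mathcal X$. The same holds for $-v$, so $\pa_pK(\cdot,0)$ is affine on $\mathcal X$. It vanishes at $0$ and is therefore the restriction of a linear map. The same argument applies to $\pa_xK(0,\cdot)$ on $\mathcal P$.

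Thus all recurrent orbits in $\Sigma$ solve one system $\dot z=\mathsf Bz$, and by continuity $\psi_t=e^{t\mathsf B}$ on $\mathcal R$. Finally, $\mathcal R$ lies in the subspace of vectors with bounded orbit under $e^{t\mathsf B}$. On this finite-dimensional subspace the operators $e^{t\mathsf B}$ are uniformly bounded, which gives \eqref{eq:equi}.
\end{proof}

For time-dependent Hamiltonians we use a quantitative substitute, proved by Minty's argument for monotone maps. It says that convex combinations of orbits are approximate orbits.

\begin{lem}\label{lem:minty}
Let $K$ be as in Corollary \ref{cor:main}(2), with Hamiltonian vector field $X_t$. Let $\gamma_i=(x^i,p^i)$, $1\le i\le k$, solve $\dot\gamma_i=X_t(\gamma_i)$, and set
\[
g:=\sum_{i<j}g_{ij},\qquad g_{ij}:=\frac{\dd}{\dd t}\big[(x^i-x^j)\cdot(p^i-p^j)\big].
\]
Then $g\ge0$, and every convex combination $\gamma=\sum\omega_i\gamma_i$ with constant weights satisfies $|\dot\gamma-X_t(\gamma)|^2\le Mg$.
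\end{lem}

\begin{proof}
Fix $t$. The map $V:=(-\pa_xK,\pa_pK)$ is monotone and $M$-Lipschitz, and $X_t$ is obtained from it by exchanging the two components. We have $g_{ij}=(V(\gamma_i)-V(\gamma_j))\cdot(\gamma_i-\gamma_j)\ge0$. Put $\bar V:=\sum\omega_iV(\gamma_i)$ and $r:=V(\gamma)-\bar V$, so that $|r|=|\dot\gamma-X_t(\gamma)|$. For every $w$,
\[
0\le\sum_i\omega_i(V(w)-V(\gamma_i))\cdot(w-\gamma_i)=(V(w)-\bar V)\cdot(w-\gamma)+\sum_{i<j}\omega_i\omega_jg_{ij}.
\]
For $w=\gamma-r/(2M)$ the first term on the right is at most $-|r|^2/(4M)$. The second is at most $g/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We apply Theorem \ref{thm:embed} with $m=d-4$, $n=2$, $\Omega=0$ and $A(y)=y_1J$. Let $\Lambda:=\iota(\B^m\times\B^2)$. By \eqref{eq:iota}, the map $\iota$ does not decrease distances. Fix a unit vector $a\in\R^2$, and for $\tau\in[0,1]$ put $z_\tau:=\iota((\tau,0,\dots,0),a)$. Then
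\[
\phi_t(z_\tau)=\iota\big((\tau,0,\dots,0),\,e^{t\tau J}a\big).
\]
So $z_0$ is a fixed point, while for $\tau>0$ the orbit $\Gamma_\tau$ of $z_\tau$ is periodic and has diameter at least $2$.

\medskip
(1) Suppose that $\Psi:\Sigma\to\Lambda$ is such a surjection. The set $\Psi^{-1}(\Gamma_\tau)$ is nonempty, compact and invariant. By Birkhoff's recurrence theorem it contains a recurrent orbit, which $\Psi$ maps onto $\Gamma_\tau$. Hence there is $w_\tau\in\mathcal R$ with $\Psi(w_\tau)=z_\tau$.

Along a sequence $\tau\to0$ we have $w_\tau\to w\in\mathcal R$. Then $\Psi(w)=z_0$, so $\Psi$ maps the whole orbit of $w$ to $z_0$. By \eqref{eq:equi} and the uniform continuity of $\Psi$, the orbits $\Gamma_\tau$ shrink to $z_0$ along this sequence. This contradicts the bound on their diameters. For the statement about a homeomorphism $\Phi$, take $\Sigma=\Phi(\Lambda)$ and $\Psi=\Phi^{-1}$.

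\medskip
(2) Let $D\ge2$ be the diameter of $\Lambda$, and set
\[
k:=\big\lfloor(3DM^2)^{2N}\big\rfloor+1,\qquad\ell:=2\pi k,\qquad\gamma_i(t):=\Phi_t(\phi_t(z_{i/k})),\quad1\le i\le k .
\]
It suffices to prove that $\log T\le CMk$ with an absolute constant $C$, since this gives $\log T\le(C'M)^{4N+1}$ with $C'$ depending only on $D$. We may therefore assume that $T\ge\ell$.

For $i\ne j$, the vectors $e^{tiJ/k}a$ and $e^{tjJ/k}a$ are opposite at some time in every interval of length $\ell$. So on every such interval $I\subset[0,T]$,
\begin{equation}\label{eq:sep}
\frac2M\le\max_I|\gamma_i-\gamma_j|\le DM .
\end{equation}
In the notation of Lemma \ref{lem:minty}, the upper bound gives $\int_0^Tg\le k^2D^2M^2/2$. Since $[0,T]$ contains at least $T/(2\ell)$ nonoverlapping intervals of length $\ell$, one of them, $I=[t_0,t_0+\ell]$, satisfies $\int_Ig\le k^2D^2M^2\ell/T$. By Lemma \ref{lem:minty} and Gr\"onwall's lemma, two convex combinations of the $\gamma_i$ that agree at $t_0$ differ on $I$ by at most
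\[
2e^{M\ell}\int_I\sqrt{Mg}\le\beta:=2e^{M\ell}kDM^{3/2}\ell\,T^{-1/2}.
\]

Let $P:=\{b\in\R^k:\sum b_i=0\}$ and define $\mathcal L:P\to C(I;\R^{2N})$ by $\mathcal Lb:=\sum b_i\gamma_i$. The subspace $P_0:=\{b\in P:(\mathcal Lb)(t_0)=0\}$ has codimension at most $2N$ in $P$. Each $b\in P_0$ is $\frac12\sum|b_i|$ times a difference of two probability vectors, so
\[
\|\mathcal Lb\|_\infty\le\tfrac12\beta\sqrt k\,|b|,\qquad b\in P_0 .
\]
Let $Y$ be the image under $\mathcal L$ of the orthogonal complement of $P_0$ in $P$. Then $\dim Y\le2N$, and each curve $\gamma_i-\gamma_1$ lies within $\beta\sqrt k$ of some $f_i\in Y$ in the supremum norm.

Suppose that $\beta\sqrt k\le1/(2M)$. By \eqref{eq:sep}, the $k$ points $f_i$ are at mutual distance at least $1/M$ and have norm at most $DM+\frac12$. Comparing volumes of balls in $Y$ gives
\[
k\le\Big(1+2M\big(DM+\tfrac12\big)\Big)^{2N}\le(3DM^2)^{2N},
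\]
contrary to the choice of $k$. Hence $\beta\sqrt k>1/(2M)$, that is,
\[
\sqrt T<4e^{M\ell}k^{3/2}DM^{5/2}\ell .
\]
Since $D,M\le k$ and $\ell=2\pi k$, this gives $\log T\le CMk$.
\end{proof}

\end{document}
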